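\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\np}{n_{\mathrm{p}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }
  {\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf An elementary proof of the finite-sample generalization
bound for stable LPV systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probably Approximately Correct (PAC) bounds tell us how far the error of an
identified model on new data can exceed its error on the available sample.
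R\'acz, Gonzalez, Petreczky, Bencz\'ur and Dar\'oczy obtained such a bound for
stable continuous-time linear parameter-varying (LPV) systems, in terms of a
weighted $H_2$ norm and uniformly in the time horizon. In this paper, we give
a short, self-contained proof of their theorem, with a smaller constant. The
key observation is that the states of a model along all sample trajectories
form the off-diagonal block of the solution of one Lyapunov differential
equation, and that this solution is positive semidefinite.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An LPV system \cite{toth} is a linear system whose matrices vary with a
measured \emph{scheduling signal}. When such a system is identified from $N$
experiments, one would like to know how well it predicts the outcome of the
next one. The main theorem of \cite{racz} answers this question for stable
systems with affine scheduling: with high probability, the true risk of every
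model exceeds its empirical risk by at most $O(1/\sqrt N)$, with a constant
in which the duration $T$ of the experiments does not appear.

\textbf{Contribution.}
We give a simpler proof of this theorem. The proof in \cite{racz} expands the
output in a Volterra series, builds a Hilbert space of sequences of functions
on simplices in which that series is an inner product, and estimates the
iterated integrals that arise. It then imports three results from learning
theory \cite[Theorem 26.5, Lemmas 26.9 and 26.10]{ssbd}, the first of which
rests on a ghost sample and on McDiarmid's inequality.

We replace all of this by two short arguments.
\textbf{(1)} One positive semidefinite block matrix shows that the prediction
errors of all models lie in a common ellipsoid in $\mathbb{R}^N$.
\textbf{(2)} One inequality about a single data point replaces its centered
loss by its prediction error times a random sign.
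Markov's inequality then gives the theorem.

\textbf{Related work.}
The only proofs known to us are those of \cite{racz} and of its precursor
\cite{racz23}, which follow the same route. The setting, the norm and the
condition $\lambda\ge\np$ below are due to these papers. Later work treats
other questions, such as deep state-space models \cite{raczssm} and
parameter estimation \cite{petreczky}.

Our ingredients have the following antecedents. The link between the bilinear
$H_2$ norm and Gramians is from \cite{zl}. The closest precedent for
\textbf{(1)} is Redmann \cite{redmann}, who bounds a single output of a
bilinear system by its $H_2$ norm using Lyapunov differential equations, and
who uses the positivity of the joint Gramian of a system and its reduced
model. Gram matrices of sequential data are computed by differential or
difference equations in \cite{salvi,gonon}. Argument \textbf{(2)} merges the
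exponential cases of symmetrization and contraction
\cite[Lemma 6.3, Theorem 4.12]{lt}. Treating one coordinate at a time is also
taken from \cite{lt}, and Rademacher sums are handled inside an exponential in
\cite{golowich}. We avoid the usual case analysis by using the two-term case
of weak log-majorization \cite{moa}. Our last step is the classical moment
proof of Khintchine's inequality; see \cite{pinelis} for more general
estimates of the hyperbolic cosine.

\textbf{Significance and novelty.}
The new idea is to form the joint Gramian of a model and of the
\emph{dataset}, viewed as a second system with diagonal matrices. The outputs
are then never expanded, and the independence of $T$ comes from the sign of
one coefficient of a scalar equation. The proof uses no result from the works
cited above. It needs only basic facts on linear differential equations and
the inequalities of Cauchy--Schwarz, Jensen and Markov.

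\textbf{Structure of the paper.}
Sections~\ref{sec:lpv} and~\ref{sec:learning} recall the systems and the
learning problem, and Section~\ref{sec:ass} the norm and the assumptions. The
theorem is stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proof}. The Appendix proves the standard fact on Lyapunov
equations that we need.

\section{LPV systems}
\label{sec:lpv}

As in \cite{racz}, a system $\Sigma=(A_i,B_i,C_i)_{i=0}^{\np}$ is a tuple of
constant real matrices, describing the dynamics
\begin{equation}
\label{eq:sys}
\begin{aligned}
 \dot x&=A_0x+\sum_{i=1}^{\np}p_iA_ix+\sum_{r=0}^{\np}p_rB_ru,
 \quad x(0)=0,\\
 y_\Sigma&=\sum_{q=0}^{\np}p_qC_qx
\end{aligned}
\end{equation}
on $[0,T]$, where $p_0\equiv1$. The vector-valued input $u$ and the scheduling
signal $p=(p_1,\dots,p_{\np})$ are piecewise continuous, and
$p(t)\in[-1,1]^{\np}$. The output is scalar and is written $y_\Sigma(u,p)$.
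Solutions of differential equations are absolutely continuous and satisfy the
equation almost everywhere. We write $Z\succeq0$ if $Z$ is symmetric and
positive semidefinite.

\section{Learning problem and generalization}
\label{sec:learning}

Fix a nonempty set $\mathcal{E}$ of systems \eqref{eq:sys} and a loss
$\ell:\mathbb{R}^2\to[0,\infty)$. Let $\mathcal{U},\mathcal{P},\mathcal{Y}$ be
sets of input, scheduling and scalar output signals. A data point
$z=(u,p,y)$ is drawn from a distribution $\mathcal{D}$ on
$\mathcal{U}\times\mathcal{P}\times\mathcal{Y}$; as usual, $y(T)$ and each
$y_\Sigma(u,p)(T)$ are understood to be measurable in $z$. A dataset
$S=(z_1,\dots,z_N)\sim\mathcal{D}^N$ consists of independent points
$z_j=(u^j,p^j,y^j)$.

We regard the loss at $z$ as a function of the model,
\[
 \ell_z(\Sigma)=\ell\big(y_\Sigma(u,p)(T),y(T)\big).
\]
The \emph{true risk} and the \emph{empirical risk} are
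\[
 \mathcal{L}(\Sigma)=\E_{z\sim\mathcal{D}}\,\ell_z(\Sigma),\qquad
 \mathcal{L}_N^S(\Sigma)=\frac1N\sum_{j=1}^N\ell_{z_j}(\Sigma),
\]
and the \emph{generalization gap} is
$\Delta=\sup_{\Sigma\in\mathcal{E}}
\big(\mathcal{L}(\Sigma)-\mathcal{L}_N^S(\Sigma)\big)$.

\section{Technical preliminaries and assumptions}
\label{sec:ass}

For $\lambda\ge0$ let $\tilde A=A_0+\frac\lambda2\mathrm{Id}$. For $k\ge0$,
$I=(i_1,\dots,i_k)\in I_k:=\{1,\dots,\np\}^k$ and
$\tau=(\tau_0,\dots,\tau_k)\in\mathbb{R}_+^{k+1}$, put
\[
 v_{r,I}(\tau)=e^{\tilde A\tau_k}A_{i_k}e^{\tilde A\tau_{k-1}}
 \cdots A_{i_1}e^{\tilde A\tau_0}B_r ,
\]
which means $e^{\tilde A\tau_0}B_r$ if $k=0$. The \emph{$\lambda$-weighted
$H_2$ norm} is given by
\[
 \norm{\Sigma}_{\lambda,H_2}^2=
 \sum_{q,r=0}^{\np}\sum_{k=0}^\infty\sum_{I\in I_k}
 \int_{\mathbb{R}_+^{k+1}}\norm{C_qv_{r,I}(\tau)}_2^2\,d\tau .
\]
This is the norm of \cite{racz}: the ordered times used there are the partial
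sums of our $\tau_0,\dots,\tau_k$, a substitution with Jacobian one. The norm
enters our proof only through the following standard fact, proved in the
Appendix by Picard iteration.

\begin{lemma}
\label{lem:lyap}
Let $F$ be a constant square matrix, and let $M_i$ and $W\succeq0$ be
piecewise continuous matrix functions on $[0,T]$. The unique solution of the
linear equation
\begin{equation}
\label{eq:lyap}
 \dot Z=FZ+ZF^\top+\sum_{i=1}^{\np}M_iZM_i^\top+W,\quad Z(0)=0
\end{equation}
satisfies $Z(t)\succeq0$. For $F=\tilde A$, $M_i=A_i$ and
$W=\sum_{r=0}^{\np}B_rB_r^\top$, the solution, called the \emph{Gramian} $P$
of $\Sigma$, satisfies
$\sum_{q=0}^{\np}C_qP(T)C_q^\top\le\norm{\Sigma}^2_{\lambda,H_2}$.
\end{lemma}

The hypotheses are those of \cite{racz}.

\begin{assumption}
\label{ass}
\textbf{Stability.} For some $\lambda\ge\np$, each $\Sigma\in\mathcal{E}$
admits a matrix $Q\succ0$ with
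\[
 A_0^\top Q+QA_0+\sum_{i=1}^{\np}A_i^\top QA_i
 +\sum_{i=0}^{\np}C_i^\top C_i\prec-\lambda Q .
\]
\textbf{Bounded $H_2$ norm.}
$\norm{\Sigma}_{\lambda,H_2}\le c_{\mathcal{E}}$ on $\mathcal{E}$.\\
\textbf{Bounded signals.} $\int_0^T\norm{u(t)}_2^2dt\le L_u^2$ on
$\mathcal{U}$, and $|y(T)|\le c_y$ on $\mathcal{Y}$.\\
\textbf{Lipschitz loss function.} For all real $a,b,a',b'$ we have
$\ell(a,a)=0$ and
\[
 |\ell(a,b)-\ell(a',b')|\le K_\ell\big(|a-a'|+|b-b'|\big).
\]
\end{assumption}

\textbf{Discussion on the assumptions.}
In \cite{racz}, the matrix inequality guarantees that the norms are finite.
Since the second assumption bounds them anyway, we use only $\lambda\ge\np$
from the first.

\section{Main result}
\label{sec:main}

\begin{theorem}[Main result]
\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and put
\begin{align*}
 c&=2K_\ell\max\{L_u(\np+1)c_{\mathcal{E}},\,c_y\},\\
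 R_0(\delta)&=2c\sqrt{2\log(2/\delta)} .
\end{align*}
Then, for all $N\ge1$ and $\delta\in(0,1)$,
\[
 \mathbb{P}_{S\sim\mathcal{D}^N}\Big(\forall\Sigma\in\mathcal{E}:
 \mathcal{L}(\Sigma)-\mathcal{L}_N^S(\Sigma)
 \le\frac{R_0(\delta)}{\sqrt N}\Big)\ge1-\delta .
\]
\end{theorem}

\textbf{Discussion on the bound.}
Theorem V.1 of \cite{racz} is the same statement with
$R(\delta)=c\big(2+4\sqrt{2\log(4/\delta)}\big)$ in place of $R_0(\delta)$. As
$R_0(\delta)\le R(\delta)/2$, it follows in full. The smaller constant is only
a by-product: the constants of \cite{racz} are not optimized, and neither are
ours.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

For $z=(u,p,y)$, define the scaled prediction error
\[
 \eps_z(\Sigma)=K_\ell\big(y_\Sigma(u,p)(T)-y(T)\big).
\]
The assumption on $\ell$ gives, for all $\Sigma,\Sigma'\in\mathcal{E}$,
\begin{align}
 |\ell_z(\Sigma)|&\le|\eps_z(\Sigma)|, \label{eq:size}\\
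 |\ell_z(\Sigma)-\ell_z(\Sigma')|&\le|\eps_z(\Sigma)-\eps_z(\Sigma')|.
 \label{eq:lip}
\end{align}

\textbf{Step 1: Enclosing the errors in an ellipsoid.}

\begin{lemma}
\label{lem:ell}
For every dataset $S$ there is an $N\times N$ matrix $H\succeq0$, with entries
in $[-c^2,c^2]$, such that
\[
 \Big(\sum_{j=1}^Na_j\eps_{z_j}(\Sigma)\Big)^2\le a^\top Ha
 \quad\text{for all }\Sigma\in\mathcal{E},\ a\in\mathbb{R}^N .
\]
\end{lemma}

\begin{pf}
Let $U=[u^1\cdots u^N]$ and $D_i=\diag(p_i^1,\dots,p_i^N)$, so that
$D_0=\mathrm{Id}$. Given $\Sigma\in\mathcal{E}$, let $P$ be its Gramian, and
let $X$ be the matrix whose $j$th column is its state under $(u^j,p^j)$. Then
$P$ and $X$ satisfy the first two of the equations
\begin{align*}
 \dot P&=\tilde AP+P\tilde A^\top+\sum_{i=1}^{\np}A_iPA_i^\top
         +\sum_{r=0}^{\np}B_rB_r^\top,\\
 \dot X&=A_0X+\sum_{i=1}^{\np}A_iXD_i+\sum_{r=0}^{\np}B_rUD_r,\\
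 \dot G&=-\lambda G+\sum_{i=1}^{\np}D_iGD_i+\sum_{r=0}^{\np}D_rU^\top UD_r .
\end{align*}
We define $G$ by the third, with $G(0)=0$. It depends on the data but not on
$\Sigma$. Since $A_0X=\tilde AX-\frac\lambda2X$, the three equations are
exactly the blocks of \eqref{eq:lyap} for
\begin{gather*}
 Z=\begin{bmatrix}P&X\\X^\top&G\end{bmatrix},\qquad
 F=\begin{bmatrix}\tilde A&0\\0&-\frac\lambda2\mathrm{Id}\end{bmatrix},\\
 M_i=\begin{bmatrix}A_i&0\\0&D_i\end{bmatrix},\quad
 W=\sum_{r=0}^{\np}\begin{bmatrix}B_r\\D_rU^\top\end{bmatrix}
   \begin{bmatrix}B_r\\D_rU^\top\end{bmatrix}^\top .
\end{gather*}
Hence $Z\succeq0$ by Lemma~\ref{lem:lyap}. With $O_q=\diag(C_q,D_q(T))$ we get
\begin{equation}
\label{eq:block}
 \sum_{q=0}^{\np}O_qZ(T)O_q^\top
 =\begin{bmatrix}\gamma&f^\top\\f&\Gamma\end{bmatrix}\succeq0 .
\end{equation}
Here $\gamma=\sum_qC_qP(T)C_q^\top\le c_{\mathcal{E}}^2$ by
Lemma~\ref{lem:lyap}, the vector $f$ has entries $y_\Sigma(u^j,p^j)(T)$ by
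\eqref{eq:sys}, and $\Gamma=\sum_q(D_qGD_q)(T)$. The Cauchy--Schwarz
inequality for the form \eqref{eq:block} gives
$(a^\top f)^2\le c_{\mathcal{E}}^2\,a^\top\Gamma a$.

Let $\eta$ be the vector of the labels $y^j(T)$. The matrix
$H=2K_\ell^2(c_{\mathcal{E}}^2\Gamma+\eta\eta^\top)\succeq0$ does not depend on
$\Sigma$, and
\[
 K_\ell^2\big(a^\top(f-\eta)\big)^2
 \le2K_\ell^2\big((a^\top f)^2+(a^\top\eta)^2\big)\le a^\top Ha ,
\]
which is the required inequality.

It remains to bound the entries of $H$. As $G_{jj}\ge0$ and
$\|p^j(t)\|_2^2\le\np\le\lambda$,
\begin{align*}
 \dot G_{jj}&=\big(\|p^j\|_2^2-\lambda\big)G_{jj}
   +\big(1+\|p^j\|_2^2\big)\|u^j\|_2^2\\
 &\le(\np+1)\|u^j\|_2^2 .
\end{align*}
Integrating, $\Gamma_{jj}\le(\np+1)G_{jj}(T)\le(\np+1)^2L_u^2$. Thus
$H_{jj}\le c^2$, and $|H_{jk}|\le\sqrt{H_{jj}H_{kk}}\le c^2$.
\end{pf}

\begin{remark}
The case $N=1$ and \eqref{eq:size} give $|\ell_z|\le|\eps_z|\le c$. So all
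functions on $\mathcal{E}$ used below are bounded, and we may assume $c>0$. We
may also assume that $\mathcal{E}$ is countable, so that all suprema are
measurable. Indeed, $\ell_z$ is continuous in the system matrices, and so is
$\mathcal{L}$ on $\mathcal{E}$, by dominated convergence. Passing to a
countable dense subset of $\mathcal{E}$ therefore does not change $\Delta$.
\end{remark}

\textbf{Step 2: Replacing one loss by a signed error.}

\begin{lemma}
\label{lem:rep}
Fix $s>0$ and a bounded $g:\mathcal{E}\to\mathbb{R}$. For bounded
$h:\mathcal{E}\to\mathbb{R}$, put
$\Phi(h)=\sup_{\Sigma\in\mathcal{E}}e^{g(\Sigma)+sh(\Sigma)}$. If
$z\sim\mathcal{D}$ and $\sigma\in\{-1,1\}$ is an independent uniform sign,
then
\[
 \E\,\Phi(\mathcal{L}-\ell_z)\le\E\,\Phi(2\sigma\eps_z).
\]
\end{lemma}

\begin{pf}
Write $\alpha_\pm=\Phi(\pm2\ell_z)$ and $\beta_\pm=\Phi(\pm2\eps_z)$. The map
$\Phi$ is convex, and $\Phi(2\mathcal{L})\le\E\,\alpha_+$ by Jensen's
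inequality applied to each $\Sigma$. Hence
\[
 \E\,\Phi(\mathcal{L}-\ell_z)
 \le\tfrac12\Phi(2\mathcal{L})+\tfrac12\E\,\alpha_-
 \le\tfrac12\E(\alpha_++\alpha_-),
\]
and it suffices to show $\alpha_++\alpha_-\le\beta_++\beta_-$ for each $z$.

By \eqref{eq:size}, both $\alpha_\pm$ are at most
$\beta:=\max\{\beta_+,\beta_-\}$. By \eqref{eq:lip},
\[
 \alpha_+\alpha_-\le\sup_{\Sigma,\Sigma'}
 e^{g(\Sigma)+g(\Sigma')+2s|\eps_z(\Sigma)-\eps_z(\Sigma')|}
 =\beta_+\beta_- ,
\]
where the absolute value can be dropped because $\Sigma$ and $\Sigma'$ may be
exchanged. Expanding $(\beta-\alpha_+)(\beta-\alpha_-)\ge0$ now gives
\begin{align*}
 \beta(\alpha_++\alpha_-)&\le\beta^2+\alpha_+\alpha_-\\
 &\le\beta^2+\beta_+\beta_-=\beta(\beta_++\beta_-),
\end{align*}
and we divide by $\beta>0$.
\end{pf}

\textbf{Step 3: Bounding the tail of $\Delta$.}
Let $\sigma=(\sigma_1,\dots,\sigma_N)^\top$ be independent uniform signs,
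independent of $S$. In
$N\Delta=\sup_\Sigma\sum_j(\mathcal{L}-\ell_{z_j})(\Sigma)$, replace the
summands by $2\sigma_j\eps_{z_j}$ one at a time. At the $j$th replacement,
condition on all $(z_i,\sigma_i)$ with $i\ne j$, and apply
Lemma~\ref{lem:rep} with $g$ equal to $s$ times the sum of the other $N-1$
current summands. This yields
\begin{equation}
\label{eq:mgf}
 \E\,e^{sN\Delta}\le\E\sup_{\Sigma\in\mathcal{E}}
 \exp\Big(2s\sum_{j=1}^N\sigma_j\eps_{z_j}(\Sigma)\Big).
\end{equation}

Fix $S$. By Lemma~\ref{lem:ell} and $e^t\le2\cosh t$, the supremum in
\eqref{eq:mgf} is at most $2\cosh\big(2s\sqrt{\sigma^\top H\sigma}\big)$.
Every monomial in the signs has mean $0$ or $1$. So, for each integer $k\ge0$,
the moment $\E_\sigma(\sigma^\top H\sigma)^k$ does not decrease when all
entries of $H$ are replaced by $c^2$, the bound on their absolute values.
Summing the power series of $\cosh$, we obtain
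\begin{align*}
 \E_\sigma\cosh\big(2s\sqrt{\sigma^\top H\sigma}\big)
 &\le\E_\sigma\cosh\Big(2sc\sum_{j=1}^N\sigma_j\Big)\\
 &=\cosh^N(2sc)\le e^{2Ns^2c^2}.
\end{align*}
Therefore $\E\,e^{sN\Delta}\le2e^{2Ns^2c^2}$. For $\rho>0$, Markov's
inequality with $s=\rho/(4c^2)$ gives
\[
 \mathbb{P}(\Delta>\rho)\le2e^{2Ns^2c^2-sN\rho}=2e^{-N\rho^2/(8c^2)} .
\]
For $\rho=R_0(\delta)/\sqrt N$ the right-hand side equals $\delta$, which
proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Conclusion}

We have derived the PAC bound of \cite{racz} from the positivity of one
matrix. Its diagonal blocks depend only on the model and only on the data,
respectively, and its off-diagonal block contains the states. The $H_2$ norm
controls the first block, and the condition $\lambda\ge\np$ controls the
second for every horizon. A single exponential moment estimate turns these two
facts into the bound.

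\section{Appendix: Proof of Lemma \ref{lem:lyap}}

For a matrix function $V$, let
\[
 (JV)(t)=\int_0^te^{Fs}\,V(t-s)\,e^{F^\top s}\,ds .
\]
By variation of constants, \eqref{eq:lyap} is equivalent to
$Z=J\big(W+\sum_iM_iZM_i^\top\big)$. Put
\[
 Z_0=JW,\qquad Z_k=J\Big(\sum_{i=1}^{\np}M_iZ_{k-1}M_i^\top\Big).
\]
The coefficients are bounded on $[0,T]$, so for some constant $b$ we have
$\norm{Z_0(t)}\le b$ and $\norm{Z_k(t)}\le b\int_0^t\norm{Z_{k-1}(s)}ds$.
Hence $\norm{Z_k(t)}\le b(bt)^k/k!$, the series $\sum_kZ_k$ converges
uniformly, and its sum is the solution. The recursion preserves positive
semidefiniteness, so $Z\succeq0$.

In the case of the Gramian, induction on $k$ gives
\[
 Z_k(t)=\sum_{r=0}^{\np}\sum_{I\in I_k}
 \int v_{r,I}(\tau)\,v_{r,I}(\tau)^\top d\tau ,
\]
where the integral is over $\tau\in\mathbb{R}_+^{k+1}$ with
$\tau_0+\dots+\tau_k\le t$. Thus $\sum_qC_qP(T)C_q^\top$ is the expression
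defining $\norm{\Sigma}_{\lambda,H_2}^2$ with every integral restricted to
$\tau_0+\dots+\tau_k\le T$. The integrands are nonnegative, and the claim
follows.\hfill$\blacksquare$

\end{document}
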